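\documentclass[11pt]{article}
\usepackage{times,amsmath,amsthm,amssymb,enumerate,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{mydef}{Definition}
\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}
\newtheorem{myass}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\fail}{\mathsf{F}}
\newcommand{\done}{\mathsf{G}}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlo}{\underline{V}}

\begin{document}
\title{Certifying Perception-Based Control with\\ One Adversarial Sample per Grid Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to bound the failure probability of a perception-based control loop from $N$ independent sensor samples at each point of a state-space grid. Conformal prediction protects a single measurement by adding one worst-case sample to the data. We prove that the same correction protects an entire feedback loop. Let $V$ be the worst-case failure probability of the gridded loop, and let $\Vup$ be this probability recomputed from the data after an adversary has added one sample at every grid point. Then $\E[V/\Vup]\le 1$, for every sensor distribution, grid size and sample size, and with no limit on the length of a run. Allowing $s$ adversarial samples gives the same bound for the $s$th moment. Hence ambiguity sets of radius $O(1/N)$, which usually do not contain the true distribution, give valid safety certificates. If the sensor noise is drawn afresh at each step and the estimates vary by a known amount within a cell, the certificates apply to continuous-time nonlinear systems with memoryless safety filters, under every nominal controller. The barrier function and the robustness margin can be chosen on the calibration data itself. For Markov chains with known support and transition probabilities bounded below, we certify arbitrarily rare failures within a constant factor using $O(L)$ samples per cell, plus a term logarithmic in the grid size, where $L$ bounds the number of cells visited by a failing run. This dependence on $L$ is optimal, whereas certificates built from per-cell confidence sets require order $L^2$ samples in the worst case.
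\end{abstract}

\section{Introduction}

A controller that acts on the output of a learned perception map is exposed to errors whose distribution is unknown and changes with the state. Yang, Pappas, Mangharam and Lindemann~\cite{yang} obtained safety guarantees in this setting by querying the sensor $N$ times at each point of a grid. They turn the samples into an error bound by conformal prediction and pass this bound to a measurement robust control barrier function~\cite{dean}. The statistical correction is very small: one worst-case value is appended to each calibration set.

Their guarantee, however, is lost the first time the error bound is exceeded. Over $H$ control updates, the certified safety probability is at most $(N/(N+1))^H$. A small failure probability $\alpha$ therefore costs order $H/\alpha$ samples per grid point, even if the loop recovers from almost every perception error. To account for recovery, one has to propagate the error distribution through the dynamics. Existing methods do so by enclosing the distribution at each state in a confidence set and computing the worst case over these sets~\cite{badings,cleaveland,odds,anytime}. Confidence sets have radius of order $N^{-1/2}$, and the worst case compounds this radius along the whole path to failure.

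In this paper, we show that confidence sets are unnecessary. The conformal correction, which has size $1/(N+1)$, already suffices for the closed loop. This holds although a run may return to a cell arbitrarily often, so that the same calibration samples are reused, and although the nominal controller may know these samples. The key observation is that, once all choices are resolved by a stationary strategy, the failure probability is a ratio of two linear functions of the sensor distribution at any one cell. We prove an exchangeability inequality for such ratios and apply it one cell at a time.

Our contributions are as follows:
\begin{itemize}
\item We prove the inequality $\E[(V/\Vup_s)^s]\le1$ for every finite cell model with independent calibration sets, where $\Vup_s$ allows $s$ adversarial samples per cell (Theorem~\ref{thm:main}).
\item Under the two sensor assumptions in Section~\ref{sec:model}, we derive continuous-time safety guarantees for memoryless safety filters. Neither the barrier function nor the choice among nested filters needs held-out data or a complexity penalty (Theorem~\ref{thm:safe}).
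\item We bound the conservatism of the certificate (Theorem~\ref{thm:acc}). For Markov chains with known support and probabilities bounded below, its sample size is minimax optimal up to a constant and an additive logarithmic term (Proposition~\ref{pro:lower}). Per-cell confidence sets need quadratically more samples in the worst case, even if no union bound is taken (Proposition~\ref{pro:conf}).
\end{itemize}

\section{Related Work}

\textbf{Conformal prediction for control:} We take the system model and the calibration grid from~\cite{yang}. More recent work calibrates a score of whole rollouts~\cite{jahanshahi}, recalibrates as the policy is updated~\cite{iterative}, or certifies robustness margins during operation with e-values~\cite{trakas}. A conformal quantile of $N$ rollout scores cannot certify a failure probability below $1/(N+1)$. Our certificate can be exponentially smaller than this, because it calibrates the sensor and uses the known dynamics.

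\textbf{Verification from samples:} Markov abstractions with sampled transition probabilities have been developed for stochastic dynamics~\cite{badings}, for perception modules~\cite{pasareanu,cleaveland}, and in statistical model checking~\cite{odds,anytime}. These are the closest methods to ours. Their guarantees rest on the event that the true transition probabilities lie in confidence sets. Stochastic barrier functions~\cite{prajna} have also been computed from samples, using concentration slack and a bound on the number of barrier parameters~\cite{salamati}. Ambiguity sets smaller than confidence regions have been justified by Bayesian~\cite{russel} and asymptotic~\cite{lam} arguments, but they still have radius of order $N^{-1/2}$. To our knowledge, finite-sample validity at radius $O(1/N)$ is new. The accuracy of the empirical model for discounted problems in additive error is well understood~\cite{azar,agarwal}, and Theorem~\ref{thm:acc}(i) is a bound of that kind. The sensitivity estimate behind Theorem~\ref{thm:acc}(ii) is in the spirit of~\cite{ocinneide}.

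\textbf{Adding one sample:} For one cell that is visited once and $s=1$, our inequality follows from the validity of conformal e-values~\cite{evalue}. The same correction appears in conformal risk control~\cite{crc} and in the imprecise Dirichlet model~\cite{walley}. The case $s=1$ of our ratio inequality uses the size-biasing idea behind unbiased ratio estimation in survey sampling~\cite{lahiri}, and our selection among nested filters follows the argument of~\cite{rcps}. What we add is the inequality for all moments of a ratio and its composition over the states of a feedback loop.

\section{Preliminaries and Problem Formulation}

We write $[M]:=\{1,\dots,M\}$ and use $\|\cdot\|$ for the Euclidean norm. For a distribution $Q$ and a function $\phi$ on a finite set, $Q\phi$ is the expectation of $\phi$ under $Q$. Logarithms are natural, and $0/0:=0$.

\subsection{System Model}\label{sec:model}

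Consider the system and sampled state estimates
\begin{align}\label{eq:system}
\dot x=f(x)+g(x)u,\qquad \hat x_k=\hat q\big(p(x(t_k),\delta_k)\big),\qquad t_k=k\tau,
\end{align}
with $x\in\mathbb{R}^n$ and $u\in\mathcal U\subseteq\mathbb{R}^m$. The functions $f$ and $g$ are known and locally Lipschitz. The sensor map $p$ and the perception map $\hat q$ are measurable and are accessed only through samples. The safe set $\mathcal C=\{x\mid h(x)\ge0\}$ is compact. We partition it into Borel cells $\mathcal C_1,\dots,\mathcal C_M$ with grid points $x_1,\dots,x_M$, and we assume that $x(0)$ lies in a given cell $\mathcal C_{j_0}$.

The noise at a state $x$ has an unknown distribution $\mathcal D_x$. For each $j$, the calibration data contain $N_j\ge0$ estimates $z_j^{(i)}=\hat q(p(x_j,\delta_j^{(i)}))$ with $\delta_j^{(i)}\sim\mathcal D_{x_j}$. The numbers $N_j$ are fixed in advance, and all samples are independent.

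\begin{myass}\label{ass:fresh}
Given the calibration data and the history before the $k$th measurement, $\delta_k$ has distribution $\mathcal D_{x(t_k)}$.
\end{myass}

\begin{myass}\label{ass:couple}
There is a known $\rho\ge0$ such that, for all $j$ and $x\in\mathcal C_j$, the random estimates at $x$ and at $x_j$ can be coupled to be within distance $\rho$ almost surely.
\end{myass}

Assumption~\ref{ass:couple} holds with $\rho=\mathcal L_p\mathcal L_{\hat q}\epsilon$ if the cells have radius $\epsilon$, the noise distribution is constant on each cell, and $p(\cdot,\delta)$ and $\hat q$ have Lipschitz constants $\mathcal L_p$ and $\mathcal L_{\hat q}$. Both assumptions are used implicitly in the proofs of~\cite[Propositions 1 and 2]{yang}.

\subsection{Safety Certification Problem}

A \emph{safety filter} assigns a nonempty set $K(\hat x)\subseteq\mathcal U$ to each estimate. A control is \emph{admissible} if it holds an input $u_k\in K(\hat x_k)$ on each interval $[t_k,t_{k+1})$. Within this set, $u_k$ may be chosen by any non-anticipating rule, including one that knows the true state and the calibration data. Thus the filter is memoryless, but the nominal controller is arbitrary. An example is the measurement robust filter of~\cite{dean,yang},
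\begin{align}\label{eq:filter}
K_\Delta(\hat x)=\big\{u\in\mathcal U \mid L_fh(\hat x)+L_gh(\hat x)u+\gamma(h(\hat x))\ge\Delta(c_1+c_2\|u\|)\big\}\cup\{u_b(\hat x)\}.
\end{align}
Here $\gamma$ is an extended class $\mathcal K$ function, $c_1,c_2\ge0$, and we have included a backup input $u_b(\hat x)\in\mathcal U$ so that the set is nonempty. These sets shrink as the margin $\Delta$ grows.

\begin{myprob}\label{prob}
Let a horizon $H\in\mathbb N\cup\{\infty\}$ and a level $\alpha\in(0,1)$ be given. Use the calibration data to deploy a filter, or to decline, so that every admissible control satisfies
\[
\Prob\big(\text{a filter is deployed and }x(t)\notin\mathcal C\text{ for some }t\le H\tau\big)\le\alpha .
\]
\end{myprob}

Declining must be allowed, since the sensor may be useless. To decline as rarely as possible, we seek an upper bound on the failure probability that is close to its true value.

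\subsection{Conformal Prediction}

\begin{mylem}[\cite{vovk,tibshirani}]\label{lem:cp}
Let $Z,Z_1,\dots,Z_N$ be independent and identically distributed real random variables. Let $\bar Z$ be the $\lceil(N+1)(1-\alpha)\rceil$th smallest of $Z_1,\dots,Z_N,\infty$. Then $\Prob(Z\le\bar Z)\ge1-\alpha$.
\end{mylem}

This lemma accepts a threshold that is exceeded by $k$ calibration scores exactly when $(k+1)/(N+1)\le\alpha$. In other words, it adds one worst-case sample and then treats the empirical distribution as the truth. We apply this rule to the closed loop.

\section{Closed-Loop Certification with Adversarial Samples}

\subsection{Cell Models}

We use two terminal states, $\fail$ for failure and $\done$ for a run that has ended safely. Every function $v:[M]\to\mathbb R_{\ge0}$ is extended by $v(\fail):=1$ and $v(\done):=0$, and we write $v(A):=\max_{k\in A}v(k)$ for a set $A$ of states.

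\begin{mydef}
A \emph{cell model} consists of an initial cell $j_0\in[M]$, a discount $\lambda\in(0,1]$, and for each $j\in[M]$ a nonempty family $\mathcal A_j$ of nonempty subsets of $[M]\cup\{\fail,\done\}$, called \emph{outcomes}. It is a \emph{chain} if all outcomes are singletons. For distributions $Q=(Q_1,\dots,Q_M)$ on $\mathcal A_1,\dots,\mathcal A_M$, let $v_Q$ be the least nonnegative solution of
\begin{align}\label{eq:bellman}
v(j)=\lambda\sum_{A\in\mathcal A_j}Q_j(A)\,v(A),\qquad j\in[M].
\end{align}
The \emph{risk} of $Q$ is $V(Q):=v_Q(j_0)$.
\end{mydef}

At cell $j$, an outcome $A\sim Q_j$ is drawn. With probability $1-\lambda$ the run moves to $\done$, and otherwise an adversary picks the next state from $A$. The risk is the largest probability with which the adversary can reach $\fail$.

A filter $K$ gives a cell model by one-step reachability analysis. Before seeing the data, choose measurable maps $z\mapsto A_j(z)\subseteq[M]\cup\{\fail\}$ with the following property. Let $x\in\mathcal C_j$, $\|z'-z\|\le\rho$ and $u\in K(z')$, and apply $u$ from $x$ for time $\tau$. If the solution leaves $\mathcal C$, then $A_j(z)$ contains $\fail$. Otherwise $A_j(z)$ contains the index of the cell in which the solution ends. Over-approximations are allowed. Let $\mathcal A_j$ be the range of $A_j$, and let $P_j$ be the unknown distribution of $A_j(z)$ when $z$ is the estimate at $x_j$.

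\begin{mypro}\label{pro:abs}
Under Assumptions~\ref{ass:fresh} and~\ref{ass:couple}, every admissible control satisfies
\[
\Prob\big(x(t)\notin\mathcal C\text{ for some }t\le H\tau\ \big|\ \text{calibration data}\big)\le\lambda^{-H}V(P).
\]
For $H=\infty$ we take $\lambda=1$ and read $\lambda^{-H}$ as $1$.
\end{mypro}
\begin{proof}See Appendix.\end{proof}

The choice $\lambda=1$ suits tasks in which the run eventually reaches a region from which failure is impossible. For persistent tasks, $\lambda=e^{-1/H}$ gives $\lambda^{-H}=e$ for any finite horizon.

\subsection{A Conformal Inequality for Feedback Loops}

Consider any cell model with unknown distributions $P=(P_1,\dots,P_M)$. The data are independent tuples $S_1,\dots,S_M$, where $S_j$ consists of $N_j$ independent draws from $P_j$. For system~\eqref{eq:system}, these are the outcomes $A_j(z_j^{(i)})$.

For an integer $s\ge1$, let $\mathcal Q^s(S_j)$ be the set of empirical distributions of all $(N_j+1)$-tuples in $\mathcal A_j$ that are obtained from $S_j$ by \emph{appending one entry and changing at most $s-1$ entries}. Its members are within total variation distance $s/(N_j+1)$ of the empirical distribution. Define
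\[
\Vup_s:=\max\{V(Q)\mid Q_j\in\mathcal Q^s(S_j)\text{ for all }j\},
\]
and let $\Vlo_s$ be the corresponding minimum. The following is our main result.

\begin{mythm}\label{thm:main}
For every cell model, every $P$, all sample sizes $N_j\ge0$ and every integer $s\ge1$,
\begin{align}\label{eq:main}
\E\bigg[\Big(\frac{V(P)}{\Vup_s}\Big)^{s}\bigg]\le1 .
\end{align}
Consequently, for every $\beta\in(0,1)$,
\begin{align}\label{eq:tail}
\Prob\big(V(P)\le\beta^{-1/s}\,\Vup_s\big)\ge1-\beta .
\end{align}
If the model is a chain, then also $\E[\Vlo_s^{\,s}]\le V(P)^s$.
\end{mythm}
\begin{proof}See Appendix.\end{proof}

With $s=\lceil\log(1/\beta)\rceil$, the number $e\Vup_s$ is an upper confidence bound for the risk. This choice of $s$ does not depend on the number of cells, the number of outcomes, the horizon, or the size of the risk.

Informally, the empirical distribution at each cell is wrong by order $N^{-1/2}$, but these errors are independent and largely cancel. The added sample pays for their systematic effect, which has order $1/N$. The remaining fluctuation is paid for once, by the factor $\beta^{-1/s}$.

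\begin{remark}
The weight of the added sample cannot be reduced. Take one cell with $\lambda=1$, $N\ge1$, and outcomes $\{\fail\}$ and $\{\done\}$ of probabilities $1-\xi$ and $\xi$. If the added sample has weight $w\in(0,1)$ and $k$ failures are observed, the bound becomes $\Vup=(k+w)/(N+w)$. Then $\E[V/\Vup]=1+\xi\frac{1-w}{N+w-1}+O(\xi^2)$, which exceeds one for small $\xi$.
\end{remark}

\subsection{Safe Control using Conformal Barrier Functions}

The value $\Vup_s$ can be bounded without enumerating the sets $\mathcal Q^s(S_j)$. For a function $B:[M]\to\mathbb R_{\ge0}$, regard $B(A)$ as the nonconformity score of an outcome $A$. Let $Z_j^{(1)}\le\dots\le Z_j^{(N_j)}$ be the sorted scores of $S_j$, let $Z_j^{\max}:=\max_{A\in\mathcal A_j}B(A)$, and let $s_j:=\min\{s,N_j+1\}$.

\begin{mydef}
The function $B$ is a \emph{conformal barrier function} of order $s$ if
\begin{align}\label{eq:cbf}
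\frac{\lambda}{N_j+1}\bigg(\sum_{i=s_j}^{N_j}Z_j^{(i)}+s_jZ_j^{\max}\bigg)\le B(j)\qquad\text{for all }j\in[M].
\end{align}
\end{mydef}

This is the supermartingale condition of~\cite{prajna} with the expectation replaced by a corrected sample mean.

\begin{mylem}\label{lem:barrier}
The minimum of $B(j_0)$ over all conformal barrier functions of order $s$ equals $\Vup_s$.
\end{mylem}
\begin{proof}See Appendix.\end{proof}

The left side of~\eqref{eq:cbf} is convex and piecewise linear in $B$, so this minimization is a linear program.

To select a margin, we consider filters $K_1,\dots,K_R$ that are fixed before calibration. We call them \emph{nested} if their outcome maps satisfy $A_j^1(z)\supseteq\dots\supseteq A_j^R(z)$ for all $j$ and $z$. This holds for~\eqref{eq:filter} with increasing margins if the reachability analysis respects inclusion.

\begin{mythm}\label{thm:safe}
Let Assumptions~\ref{ass:fresh} and~\ref{ass:couple} hold, and fix $s$, $\lambda$, $H$ and $\beta\in(0,1)$. For an admissible control, let $F$ be the probability, given the calibration data, that the state leaves $\mathcal C$ by time $H\tau$.
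\begin{enumerate}[(i)]
\item For a fixed filter, the following holds with probability at least $1-\beta$. For every admissible control and every conformal barrier function $B$ of order $s$,
\[
F\le\beta^{-1/s}\lambda^{-H}B(j_0).
\]
\item Fix $a>0$ and nested filters $K_1,\dots,K_R$. By any data-dependent rule, deploy a filter that has a conformal barrier function of order $s$ with $\lambda^{-H}B(j_0)\le a$. If there is none, decline and set $F:=0$. Then
\[
\Prob\big(F\le\beta^{-1/s}a\big)\ge1-\beta .
\]
Moreover, $\E[F]\le a$ if $R=1$, and $\E[F]\le\frac{s}{s-1}a$ for every $R$ if $s\ge2$.
\end{enumerate}
\end{mythm}
\begin{proof}See Appendix.\end{proof}

Part (ii) with $s=2$ and $a=\alpha/2$ solves Problem~\ref{prob}. For a single filter, $s=1$ and $a=\alpha$ suffice. In both parts, $B$ may be fitted by any method to the same samples on which~\eqref{eq:cbf} is checked.

\subsection{Sample Complexity}

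We now compare the certificate with the risk $V(P)$ of the cell model. The error caused by gridding is a separate matter and is not bounded here. In this subsection, $N_j=N\ge1$ for all $j$, $\eta\in(0,1/4]$ is an accuracy parameter, $\beta\in(0,1/24]$, and
\[
s:=\lceil\eta^{-1}\log(1/\beta)\rceil,\qquad U:=\beta^{-1/s}\,\Vup_s .
\]

For a chain with $V(P)>0$, call $L$ a \emph{path bound} if a run conditioned on failure visits at most $L$ distinct cells in expectation, under every $Q$ with $P_j(A)/3\le Q_j(A)\le2P_j(A)$ for all $j$ and $A$. Repeated visits are not counted, so $L=M$ is always a path bound.

\begin{mythm}\label{thm:acc}
\begin{enumerate}[(i)]
\item For every cell model with $\lambda=e^{-1/H}$ and $H<\infty$, with probability at least $1-2\beta$,
\[
V(P)\le U\le e^{2\eta}V(P)+\frac{7H\log(M/\beta)}{\eta N}.
\]
\item Consider a chain with any $\lambda\in(0,1]$, with $V(P)>0$ and path bound $L$. Suppose that $P_j(A)\ge p_{\min}>0$ for all $j$ and $A\in\mathcal A_j$. If
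\begin{align}\label{eq:N}
N\ge\frac{12}{p_{\min}}\max\Big\{\frac{Ls}{\eta},\ \log\frac{2M}{p_{\min}\beta}\Big\},
\end{align}
then $V(P)\le U\le e^{3\eta}V(P)$ with probability at least $1-3\beta$.
\end{enumerate}
\end{mythm}
\begin{proof}See Appendix.\end{proof}

The first term in~\eqref{eq:N} has order $L\log(1/\beta)/(p_{\min}\eta^2)$. Neither $1/V(P)$ nor the duration of a run appears. The certificate does not use $L$ or $p_{\min}$, and it remains valid when~\eqref{eq:N} fails. We prove part (ii) only for chains, because an adversary with a choice of successors can also exploit sampling noise.

For the lower bounds, consider the \emph{series chain} with $L$ cells, $j_0=1$ and $\lambda=1$. From cell $j$ the run moves to $j+1$ with probability $\theta_j$ and to $\done$ otherwise, where $L+1$ stands for $\fail$. It describes a vehicle that crashes if it misses an obstacle at $L$ successive positions. Its risk is $V=\prod_j\theta_j$, and $L$ is a path bound.

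\begin{mypro}\label{pro:lower}
Let $p_{\min}\le1/6$. Suppose a procedure takes at most $LN$ samples, possibly adaptively, and returns $U'$ with $\Prob(V\le U'\le e^{3\eta}V)\ge1-3\beta$ for every series chain with $\theta_j\in[p_{\min},1/2]$. Then
\[
N\ge\frac{L}{128\,p_{\min}\eta^2}\log\frac1{12\beta}.
\]
\end{mypro}
\begin{proof}See Appendix.\end{proof}

Hence the first term in~\eqref{eq:N} is optimal up to a universal constant. We finally turn to methods that maximize the risk over a confidence set for each cell. On the series chain they return $\prod_ju_j$, where $u_j$ is the upper limit for $\theta_j$.

\begin{mypro}\label{pro:conf}
Fix $c>1/2$ and let $\theta_j=1/2$ for all $j$. Suppose that each $u_j$ is computed from $S_j$, is at least the empirical frequency $\hat\theta_j$, and satisfies $\Prob(u_j\ge\theta_j)\ge c$. There is $\kappa>0$, depending only on $c$, such that if $L\to\infty$ with $L\le N=o(L^2)$, then
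\[
\Prob\Big(\prod_ju_j\ge V\exp\big(\kappa L/\sqrt N\big)\Big)\to1 .
\]
\end{mypro}
\begin{proof}See Appendix.\end{proof}

When $N$ is a large constant multiple of $L$, our certificate is within a constant factor of the risk, while these methods are off by $\exp(\Omega(\sqrt L))$. Sharper intervals or a better division of the confidence budget cannot close the gap, since it is present even at a fixed confidence level of $51\%$ per cell.

\begin{remark}
Theorem~\ref{thm:main} needs a separate sample for each cell. If all cells of the series chain with $\theta_j=1/2$ shared one sample containing $k$ forward moves, we would get $\Vup_1=((k+1)/(N+1))^L$. For $N\ge2$, this violates~\eqref{eq:main} as $L\to\infty$.
\end{remark}

\section{Numerical Example}

We illustrate the bounds on a hallway chain for which the risk has a closed form. The calibration counts below are illustrative, and no simulation is involved.

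\textbf{Model:} A vehicle has drifted from the center line into lane $1$ of $20$. In lane $j$, its estimate is misleading with unknown probability $\theta_j$, in which case it moves one lane toward the wall. Otherwise it moves one lane toward the center. The wall is $\fail$, the center is $\done$, and $\lambda=1$. The gambler's ruin formula gives
\[
V=\bigg(\sum_{k=0}^{20}\prod_{j=1}^k\frac{1-\theta_j}{\theta_j}\bigg)^{-1},
\]
which increases in each $\theta_j$. Suppose that $100$ of $N=399$ estimates are misleading in every lane. This is close to the miscoverage rate of $25\%$ used in~\cite{yang}. We take $\beta=10^{-3}$.

\textbf{Results:} For $s=5$, the worst model in our ambiguity set has $\theta_j=105/400$. The one-sided Clopper--Pearson limit at error level $\beta/20$ exceeds $0.33$. We obtain the following values.
\begin{center}
\begin{tabular}{ll}
\hline
Empirical model (no guarantee) & $2.0\times10^{-10}$\\
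Theorem~\ref{thm:main} with $s=5$, including the factor $\beta^{-1/s}$ & $2.7\times10^{-9}$\\
Clopper--Pearson intervals with a union bound & more than $3.5\times10^{-7}$\\
\hline
\end{tabular}
\end{center}
Our bound uses $7980$ measurements. Reaching it by counting failures in end-to-end tests would take about $2.5\times10^9$ runs without a crash. An analysis that gives up at the first misleading estimate cannot certify a failure probability below about $1/4$.

\section{Conclusion}

We showed that the correction used by conformal prediction for one measurement also yields valid certificates for a Markovian feedback loop. The certificates account for recovery from perception errors and allow the barrier function and the margin to be fitted to the calibration data. For chains, they attain the optimal dependence on the length of the path to failure. The method still requires a grid, whose size is in general exponential in the state dimension, and it requires fresh sensor noise at each step. It remains open how much correction is needed when nearby cells share samples, and how to obtain optimal relative accuracy when the model contains adversarial choices.

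\begin{thebibliography}{99}\small
\bibitem{yang} S. Yang, G. J. Pappas, R. Mangharam, and L. Lindemann, ``Safe perception-based control under stochastic sensor uncertainty using conformal prediction,'' arXiv:2304.00194, 2023.
\bibitem{dean} S. Dean, A. J. Taylor, R. K. Cosner, B. Recht, and A. D. Ames, ``Guaranteeing safety of learned perception modules via measurement-robust control barrier functions,'' arXiv:2010.16001, 2020.
\bibitem{badings} T. Badings et al., ``Robust control for dynamical systems with non-Gaussian noise via formal abstractions,'' \emph{J. Artificial Intelligence Research}, 2023.
\bibitem{cleaveland} M. Cleaveland, P. Lu, O. Sokolsky, I. Lee, and I. Ruchkin, ``Conservative perception models for probabilistic verification,'' arXiv:2503.18077, 2025.
\bibitem{odds} T. Meggendorfer, M. Weininger, and P. Wienh\"oft, ``What are the odds? Improving the foundations of statistical model checking,'' arXiv:2404.05424, 2024.
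\bibitem{anytime} K. Kueffner, T. Meggendorfer, M. Weininger, and P. Wienh\"oft, ``Anytime-valid data-driven verification for MDPs,'' arXiv:2606.25797, 2026.
\bibitem{jahanshahi} N. Jahanshahi and M. Chen, ``Control barrier--value functions under partial observability: Safety guarantees via conformal prediction,'' arXiv:2608.13819, 2026.
\bibitem{iterative} O. Mirzaeedodangeh, E. Shekhtman, N. Matni, and L. Lindemann, ``Robust conformal CBF and CLF controllers via iterative policy updates,'' arXiv:2606.15366, 2026.
\bibitem{trakas} P. S. Trakas, O. Mirzaeedodangeh, and L. Lindemann, ``Anytime-valid certification of robustness margins for safe control via e-values,'' arXiv:2610.23746, 2026.
\bibitem{pasareanu} C. S. P\u{a}s\u{a}reanu et al., ``Closed-loop analysis of vision-based autonomous systems: A case study,'' in \emph{Computer Aided Verification}, 2023.
\bibitem{prajna} S. Prajna, A. Jadbabaie, and G. J. Pappas, ``A framework for worst-case and stochastic safety verification using barrier certificates,'' \emph{IEEE Trans. Automatic Control}, 2007.
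\bibitem{salamati} A. Salamati, A. Lavaei, S. Soudjani, and M. Zamani, ``Data-driven verification and synthesis of stochastic systems via barrier certificates,'' \emph{Automatica}, 2024.
\bibitem{russel} R. H. Russel and M. Petrik, ``Beyond confidence regions: Tight Bayesian ambiguity sets for robust MDPs,'' in \emph{NeurIPS}, 2019.
\bibitem{lam} H. Lam, ``Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization,'' \emph{Operations Research}, 2019.
\bibitem{azar} M. G. Azar, R. Munos, and H. J. Kappen, ``Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model,'' \emph{Machine Learning}, 2013.
\bibitem{agarwal} A. Agarwal, S. Kakade, and L. F. Yang, ``Model-based reinforcement learning with a generative model is minimax optimal,'' in \emph{COLT}, 2020.
\bibitem{ocinneide} C. A. O'Cinneide, ``Entrywise perturbation theory and error analysis for Markov chains,'' \emph{Numerische Mathematik}, 1993.
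\bibitem{evalue} V. Vovk, ``Conformal e-prediction,'' arXiv:2001.05989.
\bibitem{crc} A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei, and T. Schuster, ``Conformal risk control,'' in \emph{ICLR}, 2024.
\bibitem{walley} P. Walley, ``Inferences from multinomial data: Learning about a bag of marbles,'' \emph{J. Royal Statistical Society B}, 1996.
\bibitem{lahiri} D. B. Lahiri, ``A method of sample selection providing unbiased ratio estimates,'' \emph{Bull. International Statistical Institute}, 1951.
\bibitem{rcps} S. Bates, A. Angelopoulos, L. Lei, J. Malik, and M. I. Jordan, ``Distribution-free, risk-controlling prediction sets,'' \emph{J. ACM}, 2021.
\bibitem{vovk} V. Vovk, A. Gammerman, and G. Shafer, \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem{tibshirani} R. J. Tibshirani, R. F. Barber, E. Cand\`es, and A. Ramdas, ``Conformal prediction under covariate shift,'' in \emph{NeurIPS}, 2019.
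\bibitem{baier} C. Baier and J.-P. Katoen, \emph{Principles of Model Checking}. MIT Press, 2008.
\bibitem{bandit} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\end{thebibliography}

\section{Appendix}

We use two standard facts about finite Markov decision processes~\cite[Section 10.6.1]{baier}. First, the maximal probability of reaching a target is the least nonnegative solution of the Bellman equation, and it lies below every nonnegative supersolution. Second, it is attained by a stationary deterministic strategy. A cell model is such a process: an action at cell $j$ is a \emph{selector} $\sigma_j$ with $\sigma_j(A)\in A$ for all $A\in\mathcal A_j$, and the Bellman equation is~\eqref{eq:bellman}.

\medskip
\emph{Proof of Proposition~\ref{pro:abs}}: Condition on the calibration data and write $v=v_P$. Let $\nu$ be the first $k\ge1$ such that the state leaves $\mathcal C$ during $[t_{k-1},t_k]$. Let $J_k$ be the cell of $x(t_k)$ for $k<\nu$, and let $J_k=\fail$ for $k\ge\nu$.

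Condition further on a history with $J_k=j\in[M]$. By Assumptions~\ref{ass:fresh} and~\ref{ass:couple}, the pair $(\hat x_k,u_k)$ can be coupled with an estimate $z$ at $x_j$ so that $\|\hat x_k-z\|\le\rho$. Since $u_k\in K(\hat x_k)$, we have $J_{k+1}\in A_j(z)$. The conditional expectation of $\lambda v(J_{k+1})$ is therefore at most $\lambda\sum_AP_j(A)v(A)=v(j)$. Thus $\lambda^{\min\{k,\nu\}}v(J_k)$ is a nonnegative supermartingale that starts at $V(P)$. At step $H$ it is at least $\lambda^H$ on the event $\{\nu\le H\}$, which proves the claim for finite $H$. For $\lambda=1$, let $H\to\infty$. \qed

\medskip
The proof of Theorem~\ref{thm:main} rests on the following inequality for a single sample.

\begin{mylem}\label{lem:ratio}
Let $\mu$ be a distribution on a finite set $\mathcal A$, and let $\phi,\psi:\mathcal A\to\mathbb R_{\ge0}$ satisfy $\mu\phi>0$. For an $N$-tuple $S$ in $\mathcal A$, where $N\ge0$, define
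\[
r_s(S):=\min\Big\{\frac{Q\psi}{Q\phi}\ \Big|\ Q\in\mathcal Q^s(S),\ Q\phi>0\Big\}.
\]
If $S$ consists of independent draws from $\mu$, then $\E[r_s(S)^s]\le(\mu\psi/\mu\phi)^s$.
\end{mylem}

\begin{proof}
The minimum is over a nonempty set, since we may append an entry at which $\phi>0$. Put $G_s:=r_s^s$ and $G_0:=1$. These functions do not depend on the order of the entries. Let $T=(A_0,\dots,A_N)$ consist of $N+1$ independent draws from $\mu$, and let $T_{-i}$ be $T$ without $A_i$. We claim that
\begin{align}\label{eq:pointwise}
\sum_{i=0}^N\phi(A_i)\,G_s(T_{-i})\le\sum_{k=0}^N\psi(A_k)\,G_{s-1}(T_{-k}).
\end{align}

Write $\Phi=\sum_i\phi(A_i)$ and $\Psi=\sum_k\psi(A_k)$. If $\Phi=0$, the left side vanishes, so suppose that $\Phi>0$. The empirical distribution of $T$ belongs to $\mathcal Q^s(T_{-i})$, and hence $r_s(T_{-i})\le\Psi/\Phi$. Up to order, $T_{-i}$ and $T_{-k}$ differ in at most one entry. For $s\ge2$ this gives $\mathcal Q^{s-1}(T_{-k})\subseteq\mathcal Q^s(T_{-i})$, and hence $r_s(T_{-i})\le r_{s-1}(T_{-k})$. We apply the first bound to one factor of $r_s(T_{-i})^s$ and the second bound to the other $s-1$ factors. This yields
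\[
G_s(T_{-i})\le\frac\Psi\Phi\,\min_kG_{s-1}(T_{-k})\qquad\text{for all }i .
\]
Multiplying by $\phi(A_i)$ and summing bounds the left side of~\eqref{eq:pointwise} by $\Psi\min_kG_{s-1}(T_{-k})$, which is at most the right side.

Since $A_i$ is independent of $T_{-i}$, taking expectations in~\eqref{eq:pointwise} gives $\mu\phi\cdot\E[G_s(S)]\le\mu\psi\cdot\E[G_{s-1}(S)]$. Induction on $s$ completes the proof.
\end{proof}

\emph{Proof of Theorem~\ref{thm:main}}: \emph{Step 1: fixing the adversary.} Choose selectors $\sigma=(\sigma_j)$ that are optimal for the true $P$. They do not depend on the data. Let $W(Q)$ be the probability of reaching $\fail$ from $j_0$ in the Markov chain defined by $\sigma$ and $Q$. Then $W(P)=V(P)$, and $W(Q)\le V(Q)$ for every $Q$.

\emph{Step 2: dependence on one cell.} Fix a cell $j$ and all distributions other than $Q_j$. Let $\pi_1$ be the probability of ever visiting $j$, counting time zero. Let $\pi_0$ be the probability of reaching $\fail$ without visiting $j$. For a run that is at $j$ and has just drawn the outcome $A$, let $a(A)$ be the probability of reaching $\fail$ without returning to $j$, and let $b(A)$ be the probability of never returning to $j$. None of these quantities depends on $Q_j$. They satisfy $0\le a\le b$ and $\pi_0+\pi_1\le1$. Summing over the number of returns to $j$ gives
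\begin{align}\label{eq:fraction}
W(Q)=\pi_0+\pi_1\sum_{k\ge0}(1-Q_jb)^k\,Q_ja=\pi_0+\pi_1\frac{Q_ja}{Q_jb}.
\end{align}
Put $\chi:=\pi_0b+\pi_1a$. Then $0\le\chi\le b$, and $W(Q)=Q_j\chi/Q_jb$ whenever $Q_jb>0$.

\emph{Step 3: replacing the cells one at a time.} Inequality~\eqref{eq:main} is trivial if $V(P)=0$, so let $V(P)>0$. Set $Q^{(0)}:=P$. For $j=1,\dots,M$, obtain $Q^{(j)}$ from $Q^{(j-1)}$ by replacing its $j$th distribution, which is still $P_j$, with a member of $\mathcal Q^s(S_j)$ that maximizes $W$. Break ties by a fixed rule, and put $W_j:=W(Q^{(j)})$. Note that $Q^{(j-1)}$ is a function of $S_1,\dots,S_{j-1}$ and so is independent of $S_j$. We show by induction that $W_j>0$ and
\begin{align}\label{eq:super}
\E\big[W_j^{-s}\mid S_1,\dots,S_{j-1}\big]\le W_{j-1}^{-s}.
\end{align}

Condition on $S_1,\dots,S_{j-1}$ and apply Step 2 to $Q^{(j-1)}$. If $\pi_1P_ja=0$, then~\eqref{eq:fraction} gives $W_j\ge\pi_0=W_{j-1}>0$, and~\eqref{eq:super} follows. Otherwise $P_j\chi>0$ and $W_{j-1}^{-1}=P_jb/P_j\chi$. Apply Lemma~\ref{lem:ratio} with $\mu=P_j$, $\phi=\chi$ and $\psi=b$. Every candidate $Q_j$ with $Q_j\chi>0$ has $Q_jb>0$ and gives $W^{-1}=Q_jb/Q_j\chi$. Hence $W_j>0$ and $W_j^{-1}\le r_s(S_j)$, and the lemma yields~\eqref{eq:super}.

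Iterating~\eqref{eq:super} gives $\E[W_M^{-s}]\le V(P)^{-s}$. Since $W_M\le V(Q^{(M)})\le\Vup_s$, this proves~\eqref{eq:main}. Markov's inequality gives~\eqref{eq:tail}.

\emph{Step 4: the lower bound for chains.} For a chain, $W=V$. Repeat the construction with minimizers in place of maximizers, now allowing $V(P)=0$. If $P_jb>0$, then Lemma~\ref{lem:ratio} with $\phi=b$ and $\psi=\chi$ gives $\E[W_j^s\mid S_1,\dots,S_{j-1}]\le W_{j-1}^s$. If $P_jb=0$, then $b$ vanishes on the support of $P_j$. Appending a point of this support to $S_j$ almost surely gives a distribution with $Q_jb=0$, so that $W_j\le\pi_0=W_{j-1}$. Therefore $\E[\Vlo_s^{\,s}]\le\E[W_M^s]\le V(P)^s$. \qed

\medskip
\emph{Proof of Lemma~\ref{lem:barrier}}: The mean score over $\mathcal Q^s(S_j)$ is maximized by appending an outcome of maximal score and replacing the $s_j-1$ entries of lowest score with the same outcome. The left side of~\eqref{eq:cbf} therefore equals
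\[
\max_{Q_j\in\mathcal Q^s(S_j)}\lambda\sum_AQ_j(A)B(A).
\]
This is the Bellman operator of the finite decision process whose actions at $j$ are the pairs $(Q_j,\sigma_j)$. Its value function is thus the least conformal barrier function. A stationary deterministic strategy is optimal, so the value at $j_0$ is $\max_QV(Q)=\Vup_s$. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:safe}}: Part (i) follows from Proposition~\ref{pro:abs}, inequality~\eqref{eq:tail} and Lemma~\ref{lem:barrier}.

For part (ii), let $V^{[r]}$ and $\Vup_s^{[r]}$ be the risk and its upper estimate for $K_r$. Every edited tuple of outcomes for $K_{r+1}$ is the image under $A_j^{r+1}$ of an edited tuple of estimates. The image of the same tuple under $A_j^r$ is an edited tuple for $K_r$ whose outcomes are supersets. Hence $\Vup_s^{[r+1]}\le\Vup_s^{[r]}$.

Fix $t>a$. If no index satisfies $\lambda^{-H}V^{[r]}>t$, then $F\le t$ by Proposition~\ref{pro:abs}. Otherwise let $r^*$ be the largest such index, which does not depend on the data. On the event $\{F>t\}$, the deployed index $\hat r$ satisfies $\hat r\le r^*$, and so
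\[
\Vup_s^{[r^*]}\le\Vup_s^{[\hat r]}\le\lambda^Ha<(a/t)\,V^{[r^*]}.
\]
Theorem~\ref{thm:main} for the single filter $K_{r^*}$ gives $\Prob(F>t)\le(a/t)^s$. Taking $t=\beta^{-1/s}a$ proves the first claim. For $s\ge2$, integration gives $\E[F]\le a+\int_a^\infty(a/t)^s\,dt=\frac s{s-1}a$. If $R=1$, then $F\le aV(P)/\Vup_s$, and $\E[F]\le a$ follows from~\eqref{eq:main} and Jensen's inequality. \qed

\medskip
\emph{Proof of Theorem~\ref{thm:acc}}: Note that $\beta^{-1/s}\le e^\eta$. In both parts, $V(P)\le U$ holds with probability at least $1-\beta$ by~\eqref{eq:tail}.

(i) We construct a conformal barrier function from $v=v_P$. Let $\ell:=\log(M/\beta)$ and $\omega(t):=t+\eta t(1-t)$. On $[0,1]$, the function $\omega$ is increasing, concave and $2$-Lipschitz, with $\omega(0)=0$ and $\omega(1)=1$. Fix $j$ and let $X:=v(A)$ for $A\sim P_j$. Then
\[
\E[\omega(X)]=\omega(\E X)-\eta\Var X,\qquad \Var\,\omega(X)\le4\Var X .
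\]
By Bernstein's inequality, with probability at least $1-\beta/M$ the sample mean of $\omega(X)$ is at most
\[
\omega(\E X)-\eta\Var X+\sqrt{\frac{8\ell\,\Var X}N}+\frac{\ell}{3N}\le\omega(\E X)+\frac{3\ell}{\eta N},
\]
where we used $\sqrt{8\ell\,\Var X/N}\le\eta\Var X+2\ell/(\eta N)$. With probability at least $1-\beta$, this holds for all $j$.

Passing from the empirical distribution to a member of $\mathcal Q^s(S_j)$ increases the mean by at most $s/(N+1)\le2\ell/(\eta N)$. Put $d:=5\ell/(\eta N)$ and $d':=\lambda d/(1-\lambda)\le Hd$, and define $B(j):=\omega(v(j))+d'$. Then $B(A)\le\omega(v(A))+d'$ for every outcome. By concavity, $\lambda\omega(\E X)\le\omega(\lambda\E X)=\omega(v(j))$. Thus every $Q_j\in\mathcal Q^s(S_j)$ satisfies
\[
\lambda\sum_AQ_j(A)B(A)\le\omega(v(j))+\lambda(d+d')=B(j).
\]
Lemma~\ref{lem:barrier} gives $\Vup_s\le(1+\eta)V(P)+Hd$. The claim follows on multiplying by $e^\eta$, since $5e^{1/4}<7$.

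(ii) There are at most $M/p_{\min}$ pairs $(j,A)$. By the Chernoff bound, the count of $A$ in $S_j$ falls outside $[\frac12NP_j(A),\frac32NP_j(A)]$ with probability at most $2e^{-Np_{\min}/12}$. By~\eqref{eq:N}, all counts lie in these intervals with probability at least $1-\beta$. We work on this event.

Editing changes each count by at most $s$, and~\eqref{eq:N} gives $s\le Np_{\min}/48$ because $L\ge1$. Every edited count therefore lies in $[\frac38NP_j(A),2NP_j(A)]$. Let $Q^0$ and $Q^1$ attain $\Vlo_s$ and $\Vup_s$, and put $D:=Q^1-Q^0$ and $Q^t:=Q^0+tD$ for $t\in[0,1]$. Since $N\ge48$, we obtain
\[
\tfrac13P_j(A)\le Q_j^t(A)\le2P_j(A),\qquad |D_j(A)|\le\zeta\,Q_j^t(A),\qquad\text{where }\zeta:=\frac{16s}{3Np_{\min}} .
\]

On distributions of full support, the set of cells from which $\fail$ is reachable is fixed. There $V$ is positive and is given by a nonsingular linear system, so it is smooth. Use~\eqref{eq:fraction} at $Q^t$. The contribution of cell $j$ to $\frac d{dt}V(Q^t)$ is zero if $a\equiv0$, and otherwise equals
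\[
\pi_1\frac{Q_j^ta}{Q_j^tb}\bigg(\frac{D_ja}{Q_j^ta}-\frac{D_jb}{Q_j^tb}\bigg).
\]
The bracket is at most $2\zeta$. The factor in front of it is the probability under $Q^t$ of visiting $j$ and failing. These probabilities sum over $j$ to at most $L\,V(Q^t)$, by the definition of a path bound. Hence $\frac d{dt}\log V(Q^t)\le2\zeta L\le\eta$ by~\eqref{eq:N}, and so $\Vup_s\le e^\eta\Vlo_s$.

By the last statement of Theorem~\ref{thm:main} and Markov's inequality, $\Vlo_s\le e^\eta V(P)$ with probability at least $1-\beta$. Combining the three events gives $V(P)\le U\le e^{3\eta}V(P)$. \qed

\medskip
\emph{Proof of Proposition~\ref{pro:lower}}: Compare the chain in which all $\theta_j$ equal $\theta:=p_{\min}$ with the chain in which all equal $\theta':=\theta e^{4\eta/L}$. Since $4\eta/L\le1$, we have $\theta'\le1/2$ and $\theta'-\theta\le8\theta\eta/L$. The Kullback--Leibler divergence of one sample is at most
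\[
\frac{(\theta'-\theta)^2}{\theta'(1-\theta')}\le\frac{128\,\theta\eta^2}{L^2}.
\]
By the chain rule, the divergence $\mathrm{KL}$ between the two transcripts is at most $128N\theta\eta^2/L$.

The two risks have ratio $e^{4\eta}$, so the intervals $[V,e^{3\eta}V]$ are disjoint. The procedure therefore distinguishes the two chains with both error probabilities at most $3\beta$. The Bretagnolle--Huber inequality~\cite[Theorem 14.2]{bandit} states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Thus $\mathrm{KL}\ge\log(1/(12\beta))$, which gives the claim. \qed

\medskip
\emph{Proof of Proposition~\ref{pro:conf}}: The variables $\xi_j:=2\hat\theta_j-1$ are independent, with mean zero and variance $1/N$. Put $b:=(c-\frac12)/2$. By the central limit theorem, there is $t>0$, depending only on $c$, such that $\Prob(\xi_j\le-t/\sqrt N)\ge\frac12-b$ for all large $N$. The events
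\[
E_j:=\{\xi_j\le-t/\sqrt N\text{ and }u_j\ge1/2\}
\]
are then independent and have probability at least $b$. With probability tending to one, at least $bL/2$ of them occur. By Hoeffding's inequality, all $\xi_j$ are at least $-1/2$ except with probability at most $Le^{-N/8}\to0$.

Suppose that both statements hold. For every $j$ we have $\log(2u_j)\ge\log(1+\xi_j)\ge\xi_j-\xi_j^2$. On $E_j$ we also have $\log(2u_j)\ge0\ge\xi_j+t/\sqrt N$. Since $V=2^{-L}$, it follows that
\[
\log\frac{\prod_ju_j}{V}\ge\frac{btL}{2\sqrt N}+\sum_j(\xi_j-\xi_j^2).
\]
The last sum has expected absolute value at most $\sqrt{L/N}+L/N\le2$, whereas $L/\sqrt N\to\infty$. The claim follows with $\kappa=bt/4$. \qed

\end{document}
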